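\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Sharp Dimension Threshold for\\
Unit-Step Zero-Memory BFGS Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Barzilai--Borwein method converges without a line search on every strongly
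convex quadratic. Self-scaled zero-memory BFGS, or L-BFGS with one stored pair,
adds to the Barzilai--Borwein scaling a rank-two correction that enforces the
secant equation. We prove that this correction destroys the guarantee: with
unit steps, the method converges on all strongly convex quadratics on $\R^n$ if
and only if $n\le2$. In dimension three there is an open set of Hessians for
which a standard initialization produces objective values that grow
geometrically. The same Hessians defeat the proximal version of the method for
every Lipschitz regularizer, including the $\ell_1$, sorted $\ell_1$ and
group-lasso penalties.

The failure can be removed without a line search. If the scaling is replaced by
its running minimum, the unit-step proximal method converges linearly on
strongly convex quadratics in every dimension and for every closed convex
regularizer. With an additional factor $1/2$ it needs
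$\mathcal O(\kappa\log(1/\epsilon)+\kappa\log^2\kappa)$ iterations, where
$\kappa$ is the condition number.
\end{abstract}

\noindent\textbf{AMS classification:} 90C25, 90C30, 90C53, 65K05

\section{Introduction}

This paper concerns the composite problem
\begin{equation}\label{eq:problem}
  \min_{x\in\R^n}F(x):=f(x)+h(x),\qquad
  f(x)=\tfrac12(x-x^\circ)^\top A(x-x^\circ),
\end{equation}
where $A$ is symmetric positive definite and $h$ is proper, closed and convex.
Regularized least-squares models have this form, and the case $h=0$ is the
first test of any quasi-Newton method.

A variable-metric proximal gradient method with unit steps starts with
$x_1=\prox_h(x_0-\nabla f(x_0))$ and continues with
\begin{equation}\label{eq:iteration}
  x_{k+1}=\arg\min_x\Bigl\{\ip{\nabla f(x_k)}{x-x_k}
  +\tfrac12\ip{x-x_k}{H_k^{-1}(x-x_k)}+h(x)\Bigr\}.
\end{equation}
It stops if $x_{k+1}=x_k$, in which case $x_k$ is optimal. Put
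$s_k=x_k-x_{k-1}$ and $y_k=\nabla f(x_k)-\nabla f(x_{k-1})$. The zero-memory
BFGS matrix is
\begin{equation}\label{eq:bfgs}
  H_k=\gamma_k\Bigl(I-\frac{s_ky_k^\top}{s_k^\top y_k}\Bigr)
  \Bigl(I-\frac{y_ks_k^\top}{s_k^\top y_k}\Bigr)
  +\frac{s_ks_k^\top}{s_k^\top y_k},
\end{equation}
and its usual scaling is
\begin{equation}\label{eq:bb}
  \gamma_k=\frac{s_k^\top y_k}{y_k^\top y_k}.
\end{equation}
This matrix goes back to Shanno~\cite{shanno} and is the one-pair case of
L-BFGS~\cite{liunocedal}.

Becker, Fadili and Ochs~\cite{bfo} showed how to solve
subproblem~\eqref{eq:iteration} for such matrices by low-dimensional root
finding. Li and Yuan~\cite{liyuan} recently gave a certified solver that calls
only the ordinary proximal map of $h$. Their default outer method,
DBS-I-AdaTau, uses no line search, and in their experiments it needs far fewer
gradients than FISTA~\cite{beck}. It has a stepsize $\eta$, but its metric is
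built from the pair $(s_k,\eta y_k)$. Hence $\eta$ cancels whenever the
curvature safeguards are inactive, and the step is then exactly
\eqref{eq:iteration}--\eqref{eq:bb}. The stepsize condition in their convergence
theorem forces $H_k\preceq I/\|A\|$. A matrix with $H_ky_k=s_k$ can satisfy this
only if $s_k$ is a leading eigenvector of $A$. The theorem therefore leaves open
whether the undamped iteration converges, even for $h=0$.

There are good reasons to expect that it does. With $H_k=\gamma_kI$ and $h=0$
one obtains the method of Barzilai and Borwein~\cite{bb}, who analyzed the case
$n=2$. Raydan~\cite{raydan} proved convergence for every $n$, and Dai and
Liao~\cite{dailiao} proved a linear rate. The matrix~\eqref{eq:bfgs} uses the
same scaling and is in addition exact along $s_k$. With exact line searches it
reproduces the conjugate gradient method, and with Wolfe line searches it
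converges linearly~\cite{liunocedal}. The negative results known to us for these
methods all leave the unconstrained quadratic setting. The Barzilai--Borwein
method can cycle under box constraints~\cite{daifletcher} or on a nonquadratic
function~\cite{burdakov}. BFGS-type methods with line searches can fail on
nonconvex functions~\cite{dai}, see also~\cite{diao}, and scaled zero-memory BFGS
can fail on nonsmooth convex functions~\cite{asl,asl2}.

We settle the question with the following results.
\begin{itemize}
\item For $n=3$, iteration \eqref{eq:iteration}--\eqref{eq:bb} has a
geometrically divergent orbit for every $A$ in a nonempty open set and every
Lipschitz $h$, including $h=0$ (Theorem~\ref{th:main}).
\item For $n=2$ and $h=0$, it converges linearly from every starting point,
whatever the condition number (Theorem~\ref{th:plane}). Thus dimension three is
minimal.
\item If \eqref{eq:bb} is replaced by its running minimum, it converges linearly
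for all $n$, $A$ and $h$ (Theorem~\ref{th:repair}).
\end{itemize}
All proofs are analytic and use no numerical computation. The last step of the
divergence proof follows two standard ideas from dynamical systems: continuation
from a singular limit~\cite{aubry} and covering relations~\cite{zg}.

Section~\ref{sec:prelim} puts the iteration in geometric form.
Section~\ref{sec:div} constructs the divergent orbit, Section~\ref{sec:conv}
proves the two convergence theorems, and Section~\ref{sec:end} discusses what
remains open.

\section{Notation and Preliminaries}\label{sec:prelim}

Norms are Euclidean. The extreme eigenvalues of $A$ are $\lambda\le L$, and
$\kappa=L/\lambda$. The optimal value of \eqref{eq:problem} is $F^*$. We use the
coordinates
\[
  z_k=A^{1/2}(x_k-x^\circ),\qquad d_k=z_{k+1}-z_k,
\]
in which $f(x_k)=\frac12\|z_k\|^2$. For any symmetric $A$, possibly singular, and
any $d$ with $\ip d{Ad}\ne0$, let
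\[
  Q_d=I-\frac{dd^\top}{\|d\|^2},\qquad
  r_A(d)=\frac{\ip d{Ad}}{\|d\|^2},\qquad
  T_A(z,d)=Q_d\Bigl(I-\frac{A}{r_A(d)}\Bigr)Q_dz .
\]
The map $T_A$ is rational in its arguments and linear in $z$. It does not change
when $d$ is multiplied by a nonzero number or when $z$ is moved along $d$.

The first identity below is the classical projection form of the BFGS update;
see~\cite{dennismore}.

\begin{lemma}[Projection form]\label{lem:form}
Let $A\succ0$ and $d=d_{k-1}\ne0$. Then
\begin{equation}\label{eq:P}
  P_k:=A^{1/2}H_kA^{1/2}=I-Q_d+\gamma_kQ_dAQ_d .
\end{equation}
If $\gamma_k$ is given by \eqref{eq:bb} and $h$ is $L_h$-Lipschitz, then
$z_{k+1}$ is a continuous function of $(z_k,d_{k-1})$, and
\begin{equation}\label{eq:perturb}
  \|z_{k+1}-T_A(z_k,d_{k-1})\|\le\kappa L_h/\sqrt\lambda .
\end{equation}
In particular, $z_{k+1}=T_A(z_k,d_{k-1})$ when $h=0$.
\end{lemma}
\begin{proof}
Since $d=A^{1/2}s_k$ and $y_k=As_k$, we have
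$A^{1/2}(I-s_ky_k^\top/s_k^\top y_k)=Q_dA^{1/2}$, which gives \eqref{eq:P}. Under
\eqref{eq:bb}, $\gamma_k=1/r_A(d)$, so $\|P_k\|\le\kappa$. The optimality
condition of \eqref{eq:iteration} reads
$z_{k+1}=(I-P_k)z_k-P_kA^{-1/2}g$ with $g\in\partial h(x_{k+1})$. This proves
\eqref{eq:perturb}. Continuity follows from the strong convexity of the
subproblem.
\end{proof}

We record the formulas used to evaluate $T_A$. Write $z^+=T_A(z,d)$,
$r=r_A(d)$, $\tau=-\ip zd/\|d\|^2$ and $\bar z=Q_dz=z+\tau d$. Expanding the
definition gives
\begin{equation}\label{eq:step}
  z^+\perp d,\qquad z^+-z=\beta d-\frac{A\bar z}{r},\qquad
  \beta=2\tau+\frac{\ip z{Ad}}{\ip d{Ad}},
\end{equation}
and
\begin{equation}\label{eq:slopes}
  \ip{z^+}{z^+-z}=-\frac{\ip{z^+}{A\bar z}}r,\qquad
  \ip z{z^+-z}=-\tau^2\|d\|^2-\frac{\ip{\bar z}{A\bar z}}r .
\end{equation}
The last quantity is negative if $A\succ0$ and $z\ne0$.

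In the plane, we measure the angle of a vector from the first axis, modulo
$\pi$. Let $\Pi_\psi$ be the orthogonal projection onto the line of angle $\psi$.
For $0\le\nu<1$ put
\[
  C=\diag(\nu,1),\qquad
  a(\psi)=\frac{\nu\cos^2\psi+\sin^2\psi}{\cos^2\psi+\nu\sin^2\psi}.
\]

\begin{lemma}[Planar recurrence]\label{lem:planar}
Let $z_0\ne0$ and $z_1=T_C(z_0,d)$. Let $\psi_0$ and $\psi_1$ be the angles of
$z_0$ and $d^\perp$. Then
\begin{equation}\label{eq:length}
  z_1=(1-a(\psi_1))\Pi_{\psi_1}z_0 .
\end{equation}
If $\tan(\psi_1-\psi_0)$ is finite and nonzero, the angle $\psi_2$ of
$(z_1-z_0)^\perp$ satisfies
\begin{equation}\label{eq:angle}
  \tan(\psi_1-\psi_0)\tan(\psi_2-\psi_1)=a(\psi_1).
\end{equation}
\end{lemma}
\begin{proof}
We have $Q_d=\Pi_{\psi_1}$ and $a(\psi_1)=r_C(d^\perp)/r_C(d)$, which gives
\eqref{eq:length}. Put $t=\tan(\psi_1-\psi_0)$ and rotate the axes by $\psi_1$.
Then $z_0=c(1,-t)$ with $c\ne0$, and $z_1-z_0=c(-a(\psi_1),t)$. The normal to
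this vector has slope $a(\psi_1)/t$.
\end{proof}

\begin{proposition}[Poincar\'e--Miranda theorem~\cite{kulpa}]\label{prop:pm}
Let $G:\prod_{i=1}^N[l_i,u_i]\to\R^N$ be continuous. Suppose that each component
$G_i$ is nonpositive on one of the faces $\{x_i=l_i\}$, $\{x_i=u_i\}$ and
nonnegative on the other. Then $G$ has a zero.
\end{proposition}

\section{Divergence in Dimension Three}\label{sec:div}

Until Section~\ref{sec:closing} we take $h=0$ and
\[
  A_\mu=\diag(\mu C,1)=\diag(\mu\nu,\mu,1).
\]
We choose $\nu\in(0,1)$ first and then let $\mu>0$ be small. Write $z=(v,w)$,
with a \emph{slow part} $v\in\R^2$ and a \emph{fast part} $w\in\R$.

The idea is as follows. While $w$ is negligible, $v$ follows the planar
iteration for $C$. That iteration can overshoot by a large factor in both slow
coordinates, but its next step undoes the overshoot. We let the fast part appear
at exactly this moment. When it disappears again, a fixed fraction of the
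overshoot remains and the stored direction has been replaced by the gradient.
Further appearances of the fast part reduce the second slow coordinate and
almost preserve the first. This restores the initial direction at a larger
scale.

Throughout this section, ``analytic'' means real analytic jointly in the stated
parameters and in $\mu$, \emph{including} $\mu=0$. The parameters range over an
arbitrary fixed compact subset of their domain, $|\mu|$ is sufficiently small,
and remainders are uniform. The implicit functions below are locally unique near
an explicit solution at $\mu=0$, so they patch together over compact sets.

\subsection{A model orbit}

For $\mu=0$ the slow part moves on a fixed line. We first find an orbit of the
resulting planar iteration that takes a step with zero fast part.

\begin{lemma}[A horizontal step]\label{lem:model}
Consider $z_{k+1}=T_{\diag(0,1)}(z_k,z_k-z_{k-1})$ with $z_0=(1,0)$ and
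$z_1=(\zeta,W)$, and write $z_k=(\xi_k,w_k)$. There are $\zeta_0>0$ and an
analytic function $W(\zeta)$ on $(-\zeta_0,\zeta_0)$ such that, at
$W=W(\zeta)$, the iterates $z_2,z_3,z_4$ are defined and
\[
  w_4=w_3\ne0,\qquad \xi_4\ne\xi_3,\qquad
  \frac{\partial(w_4-w_3)}{\partial W}\ne0,\qquad
  \rho(\zeta):=\xi_4\in(-1,0).
\]
\end{lemma}
\begin{proof}
By the implicit function theorem it suffices to treat $\zeta=0$. Let $0<W<1$ and
$X=W^2$. We apply Lemma~\ref{lem:planar} with $\nu=0$, so that
$a(\psi)=\tan^2\psi$. Here $\psi_1=\pi/2$ and $\tan\psi_2=1/W$. Hence
$\tan(\psi_2-\psi_1)=-W$ and $\tan(\psi_3-\psi_2)=-W^{-3}$. It follows that
$\tan\psi_3=-S$, $\tan(\psi_4-\psi_3)=-t$ and $\tan\psi_4=-U$, where
\[
  S=\frac{W(1-X)}{1+X^2},\qquad t=S^2W^3,\qquad U=\frac{S+t}{1-St}.
\]
Note that $0<S<W$ and $U>S$. By \eqref{eq:length},
\[
  \xi_2=\frac{X-1}{X+1},\qquad
  \xi_3=\xi_2\frac{(1-S^2)(1-S/W)}{1+S^2},\qquad
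  \xi_4=\xi_3\frac{(1-U^2)(1+SU)}{1+U^2}.
\]
Thus $\xi_3\in(-1,0)$. Using $w_3=-S\xi_3\ne0$, $w_4=-U\xi_4$ and
$U-S=t(1+SU)$, we obtain
\[
  \frac{w_4}{w_3}-1=\frac{(1+SU)(t-U^3)}{S(1+U^2)} .
\]
We therefore need a simple root of $\Phi(X)=1$, where
\[
  \Phi(X):=\frac{U^3}{t}
  =\frac{1-X}{X(1+X^2)}\Bigl(\frac{1+Xm}{1-m^3}\Bigr)^3,
  \qquad m:=SW=\frac{X(1-X)}{1+X^2}.
\]
The function $\Phi$ tends to $\infty$ as $X\to0$ and to $0$ as $X\to1$. We have
$0<m\le\frac14$ and $m'=(1-2X-X^2)/(1+X^2)^2\le\max\{1-2X,0\}$. Hence $m'\le1$
and $(Xm)'\le\frac14+\frac18$, so
\[
  (\log\Phi)'\le-\frac1{X(1-X)}+\frac98+\frac{9m^2}{1-m^3}
  \le-4+\frac98+\frac47<0 .
\]
Thus a simple root exists. At this root $\xi_4=\xi_3S/U\in(\xi_3,0)$.
\end{proof}

\subsection{Resetting the stored direction}

We next describe the pairs of consecutive iterates between which the orbit will
travel. For $v,u\in\R^2$ with $\ip vu\ne0$ and $e,q\in\R$, put
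\[
  \tau=-\frac{\ip vu}{\|u\|^2},\qquad p=\frac{q-e}{\tau},\qquad
  Z(v,u,e,q)=\bigl((v,\mu e),\ (v,\mu e)+\mu(u,\mu p)\bigr).
\]
Then $Z(cv,cu,ce,cq)=cZ(v,u,e,q)$ for $c\ne0$. The coordinate $q=e+\tau p$
determines the next fast part. Indeed, $r_{A_\mu}((u,\mu p))/\mu$ is analytic and
equals $r_C(u)$ at $\mu=0$, so \eqref{eq:step} gives the analytic expansion
\begin{equation}\label{eq:quiet}
  T_{A_\mu}\bigl((v,\mu e),(u,\mu p)\bigr)
  =\Bigl(T_C(v,u),\ -\frac{e+\tau p}{r_C(u)}\Bigr)+O(\mu).
\end{equation}

\begin{definition}[Landing point]\label{def:landing}
Let $v_0\ne v_1$ in $\R^2$, and let $\bar v=Q_{v_1-v_0}v_0$. Suppose that
$v_0\ne\bar v$ and $v_1-\bar v=\zeta(v_0-\bar v)$ with $|\zeta|<\zeta_0$. The
\emph{landing point} of $(v_0,v_1)$ is
\[
  v_*=\bar v+\rho(\zeta)(v_0-\bar v).
\]
The pair is \emph{regular} if, in addition, $\det(Cv_*,v_*)\ne0$ and
$\det(Cv_*,v_1-v_0)\ne0$.
\end{definition}

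Regular pairs form an open set. The next lemma shows that the fast part can be
removed again, with any prescribed value $b$ of the coordinate $q$.

\begin{lemma}[Controlled landing]\label{lem:landing}
For regular pairs $(v_0,v_1)$ and $e_0,b\in\R$, there are analytic functions
$W,v^+,u^+,e^+$ of $(v_0,v_1,e_0,b,\mu)$ with the following properties. For
$\mu>0$, the iteration with $z_0=(v_0,\mu e_0)$ and $z_1=(v_1,W)$ gives
\[
  (z_6,z_7)=Z(v^+,u^+,e^+,b).
\]
At $\mu=0$ we have $v^+=v_*$ and $u^+=-Cv_*$. Moreover, at $\mu=0$ the function
$W$ depends only on $(v_0,v_1)$, and $e^+$ depends only on $(v_0,v_1,b)$.
\end{lemma}
\begin{proof}
For $\mu=0$, the vector $(\bar v,0)$ lies in $\ker A_0$ and, by \eqref{eq:step},
is orthogonal to all steps. After subtracting it and dividing by
$\|v_0-\bar v\|$, we obtain the iteration of Lemma~\ref{lem:model}. Introduce a
parameter $c\in\R$. By that lemma and the implicit function theorem, the
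equation $w_4-w_3=\mu c$ determines $W$ analytically. Then
\[
  d_3=(\ell+O(\mu),\mu c),\qquad z_4=(v_*,\omega)+O(\mu),
\]
where $\omega\ne0$ and $\ell$ is a nonzero multiple of $v_1-v_0$. The quantities
$\omega$, $\ell$ and $W|_{\mu=0}$ depend only on $(v_0,v_1)$. We follow the next
three steps.

\emph{The step to $z_5$.} We have
\[
  \ip{d_3}{A_\mu d_3}=\mu\ip\ell{C\ell}+O(\mu^2),\qquad
  \ip{z_4}{A_\mu d_3}=\mu\bigl(\ip{v_*}{C\ell}+c\omega\bigr)+O(\mu^2).
\]
By \eqref{eq:step}, the slow part of $d_4$ is analytic, and at $\mu=0$ it equals
$T_C(v_*,\ell)-v_*+c\omega\ell/\ip\ell{C\ell}$. The fast part is
$(\Omega+O(\mu))/\mu$, where $\Omega=-\omega/r_C(\ell)\ne0$. Therefore
\begin{equation}\label{eq:theta}
  d_4=\frac{\Omega+O(\mu)}{\mu}\,\hat d,\qquad
  \hat d=\bigl(\mu\theta+O(\mu^2),1\bigr),\qquad
  \theta=\frac{T_C(v_*,\ell)-v_*}{\Omega}-\frac{c\,\ell}{\|\ell\|^2}.
\end{equation}
Here and below all remainders are analytic.

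\emph{The step to $z_6$.} Since $z_5-z_4$ is parallel to $\hat d$, we have
$z_6=T_{A_\mu}(z_4,\hat d)$, and $r_{A_\mu}(\hat d)=1+O(\mu^2)$. Both
$Q_{\hat d}z_5=Q_{\hat d}z_4$ and $z_6$ equal $(v_*,0)+O(\mu)$. From
$z_6\perp\hat d$ we get
\[
  z_6=(v^+,\mu e^+),\qquad v^+=v_*+O(\mu),\qquad e^+=-\ip\theta{v_*}+O(\mu).
\]
The first identity in \eqref{eq:slopes} gives
$\ip{z_6}{d_5}=-\mu\ip{v_*}{Cv_*}+O(\mu^2)$.

\emph{The step to $z_7$.} Since $d_5=(z_6-z_4)-d_4$,
\[
  d_5=-\frac{\Omega+O(\mu)}\mu\,\tilde d,\qquad
  \tilde d=\bigl(\mu\theta+O(\mu^2),1\bigr),\qquad
  \ip{z_6}{\tilde d}=\frac{\mu^2\ip{v_*}{Cv_*}}{\Omega}+O(\mu^3).
\]
Apply \eqref{eq:step} to $z_7=T_{A_\mu}(z_6,\tilde d)$. Here $\beta=O(\mu)$, so
the slow part of $d_6$ is $\mu u^+$ with $u^+=-Cv_*+O(\mu)$. The condition
$z_7\perp\tilde d$ then shows that the fast part is $\mu^2p^+$, with
\[
  p^+=\ip\theta{Cv_*}-\ip{v_*}{Cv_*}/\Omega+O(\mu).
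\]

Thus $(z_6,z_7)=Z(v^+,u^+,e^+,q^+)$ with $q^+$ analytic. Put
$\tau_*=\ip{v_*}{Cv_*}/\|Cv_*\|^2$. At $\mu=0$,
\[
  q^+=e^+ +\tau_*p^+=-\ip{\theta}{Q_{Cv_*}v_*}-\tau_*\ip{v_*}{Cv_*}/\Omega .
\]
By \eqref{eq:theta}, this is affine in $c$ with slope
$\ip\ell{Q_{Cv_*}v_*}/\|\ell\|^2$. Regularity says that $Q_{Cv_*}v_*$ is a
nonzero normal to $Cv_*$ and that $\ell$ is not parallel to $Cv_*$. The slope is
therefore nonzero, and the equation $q^+=b$ determines $c$ analytically. At
$\mu=0$ this $c$ depends only on $(v_0,v_1,b)$.
\end{proof}

\medskip\noindent\textbf{Excursions.}
An excursion consists of $j$ planar steps followed by a landing. Given $(v,u)$
with $\ip vu\neq0$, let
\begin{equation}\label{eq:vi}
  v_0=v,\qquad v_1=T_C(v,u),\qquad v_{i+1}=T_C(v_i,v_i-v_{i-1}).
\end{equation}
If $v_0,\dots,v_{j-1}$ are nonzero and $(v_{j-1},v_j)$ is regular, let
$\M_j(v,u)$ be the landing point of that pair. We abbreviate
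$\M_j(v)=\M_j(v,-Cv)$. Our cycle consists of one excursion with $j=6$ and $J$
excursions with $j=1$. Its limiting map, which has an open domain, is
\[
  \M(v,u)=\M_1^J\bigl(\M_6(v,u)\bigr).
\]

\begin{proposition}[Realization of the cycle]\label{prop:cycle}
For $(v,u)$ in the domain of $\M$ and $e,b\in\R$, there are analytic functions
$q,v^+,u^+,e^+$ of $(v,u,e,b,\mu)$ such that, for $\mu>0$, exactly $12+7J$
iterations take $Z(v,u,e,q)$ to $Z(v^+,u^+,e^+,b)$. At $\mu=0$,
\[
  q=0,\qquad v^+=\M(v,u),\qquad u^+=-Cv^+,
\]
and $e^+$ does not depend on $e$.
\end{proposition}
\begin{proof}
Consider first one excursion, starting from $(z_{-1},z_0)=Z(v,u,e,q)$. The fast
part of $z_0$ is $\mu e_0$ with $e_0=e+\mu p$. We require the fast parts of
$z_1,\dots,z_j$ to be $\mu e_1,\dots,\mu e_{j-1},W$. We also require $W$ to be
the value that Lemma~\ref{lem:landing} assigns to $z_{j-1}$, the slow part of
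$z_j$, and $b$. By \eqref{eq:quiet}, these are $j+1$ analytic equations in the
unknowns $q,e_1,\dots,e_{j-1},W$, with the slow parts computed recursively.

At $\mu=0$ the slow parts are the vectors \eqref{eq:vi}, whatever the unknowns.
The last equation then fixes $W$ in terms of $(v,u)$. Put $W_i=0$ for $i<j$ and
$W_j=W$. The other equations become
\[
  q=-r_C(u)W_1,\qquad
  e_{i-1}+\tau_i(e_i-e_{i-1})=-r_C(v_i-v_{i-1})W_{i+1}\quad(1\le i<j),
\]
where $\tau_i=-\ip{v_{i-1}}{v_i-v_{i-1}}/\|v_i-v_{i-1}\|^2$ is positive by
\eqref{eq:slopes}. This affine system is triangular and nonsingular, so its
solution continues analytically in $\mu$. The excursion takes $j+6$ iterations.
At $\mu=0$ its input $q$ and its outputs $v^+=\M_j(v,u)$ and $u^+=-Cv^+$ depend
only on $(v,u)$. Also $q=0$ if $j>1$, and $e^+$ depends only on $(v,u,b)$.

To join the $J+1$ excursions, require the target $b$ of each of the first $J$ to
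equal the input $q$ of the next. At $\mu=0$ none of these inputs depends on any
target. The Jacobian of the joining equations with respect to the targets is
therefore the identity, and the implicit function theorem applies once more.
\end{proof}

\subsection{An expanding return map}

\begin{lemma}[Return at a larger scale]\label{lem:return}
There are $\nu\in(0,1)$, an integer $J\geq1$ and a compact interval
$\mathcal I\subset(0,\infty)$ of positive length with the following properties.
For $\eta\in\mathcal I$ and $v=(1,\eta)$, the point $\M(v,-Cv)$ is defined and
equals $\xi\,(1,\eta^+)$ with $|\xi|>2$. At one endpoint of $\mathcal I$ we have
$\eta^+<\min\mathcal I$, and at the other $\eta^+>\max\mathcal I$.
\end{lemma}
\begin{proof}
Let $\eta=\tan\phi$ with $0<\phi<\pi/8$. We compute the limits of the vectors
\eqref{eq:vi} and their angles $\psi_i$ as $\nu\to0$. We have $\psi_0=\phi$ and
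$\tan\psi_1=-\nu/\eta$. Hence $a(\psi_1)=\nu+O(\nu^2)$, and \eqref{eq:angle}
gives $\tan(\psi_2-\psi_1)=-\nu/\eta+O(\nu^2)$. Then $a(\psi_2)=\nu+O(\nu^2)$ as
well, so $\tan(\psi_3-\psi_2)\to-\eta$. Two more applications of
\eqref{eq:angle} yield
\[
  \psi_1,\psi_2\to0,\qquad \psi_3\to-\phi,\qquad \psi_4\to-2\phi,\qquad
  \psi_5\to-2\phi-\arctan\frac{4\eta}{(1-\eta^2)^2}.
\]
The last limit decreases strictly from $0$ to $-5\pi/8$ as $\phi$ runs through
$(0,\pi/8)$. It equals $-\pi/2$ at a unique $\eta=\eta_*$. Near $\eta_*$, its
cotangent $t=t(\eta)$ is continuous and strictly monotone, with $t(\eta_*)=0$.

We now work with the limiting vectors and let $t\to0$, $t\ne0$. By
\eqref{eq:length}, $v_4$ is continuous at $\eta_*$, and its second coordinate
there is nonzero. The same formula gives
\[
  v_5=(1-t^{-2})\frac{\ip{v_4}{(t,1)}}{1+t^2}\,(t,1)
  =(c_0+o(1))\,(t^{-1},t^{-2}),\qquad c_0\ne0 .
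\]
The vector $v_6=T_C(v_4,v_5-v_4)$ stays bounded, because $r_C(v_5-v_4)\to1$. For
the pair $(v_5,v_6)$ we thus have $\bar v=O(1)$ and $\zeta=O(t^2)$. With
$\rho=\rho(0)$, its landing point is
\begin{equation}\label{eq:M6}
  \rho c_0\bigl(t^{-1}(1+o(1)),\ t^{-2}(1+o(1))\bigr).
\end{equation}
Both of its coordinates are nonzero, and $v_6-v_5$ has a nonzero first
coordinate. Since $C=\diag(0,1)$ in the limit, both determinants in
Definition~\ref{def:landing} are nonzero.

Next consider $\M_1$ at a fixed point $v=(\alpha,\omega)$ of the plane with
$\alpha\omega\ne0$. As $\nu\to0$, formula \eqref{eq:step} with $d=Cv$ has
$\tau\to-1$, $\beta\to-1$ and $r\to1$. It gives
\[
  T_C(v,Cv)-v=\bigl(-2\nu\alpha+O(\nu^2),\,-\omega+O(\nu)\bigr),\qquad
  v_*=(\alpha,\rho\omega)+O(\nu).
\]
The two determinants are $-\rho\alpha\omega+O(\nu)$ and
$(2\rho-1)\nu\alpha\omega+O(\nu^2)$. As $\rho<0$, the pair is regular for small
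$\nu>0$, and $\M_1(v)\to(\alpha,\rho\omega)$.

For large even $J$, let $\mathcal I$ be the interval near $\eta_*$ on which
$\rho^J/(2\eta_*)\le t\le2\rho^J/\eta_*$. By \eqref{eq:M6} and the preceding
paragraph, the limits of $\xi$ and $\eta^+$ as $\nu\to0$ satisfy
\[
  \xi=\rho c_0t^{-1}(1+o(1)),\qquad \eta^+=\rho^Jt^{-1}(1+o(1)),
\]
uniformly on $\mathcal I$ as $J\to\infty$. The interval $\mathcal I$ shrinks to
$\eta_*$, while $|\xi|\to\infty$ and the endpoint values of $\eta^+$ tend to
$2\eta_*$ and $\eta_*/2$. Fix $J$ so large that the asserted strict inequalities
hold for these limits. Convergence as $\nu\to0$ is uniform on the fixed compact
interval $\mathcal I$, so any sufficiently small $\nu>0$ will do.
\end{proof}

\subsection{An infinite sequence of cycles}\label{sec:closing}

\begin{theorem}[Divergence of unit-step zero-memory BFGS]\label{th:main}
There is a nonempty open set $\mathcal A$ of symmetric $3\times3$ matrices with
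$0\prec A\prec I$ that has the following property. For every $A\in\mathcal A$,
every $x^\circ\in\R^3$ and every convex Lipschitz function $h:\R^3\to\R$, there
are $x_0\in\R^3$, $c>0$ and $\varrho>1$ such that the iterates of
\eqref{eq:iteration}--\eqref{eq:bb}, with $x_1=\prox_h(x_0-\nabla f(x_0))$,
satisfy
\[
  F(x_k)-F^*\ge c\varrho^k\qquad\text{for all sufficiently large }k .
\]
\end{theorem}
\begin{proof}
\emph{Step 1: one cycle.} Take $\nu,J,\mathcal I$ from Lemma~\ref{lem:return}.
For $\sigma=(\chi,e)\in\R^2\times\R$, define the normalized pair
\[
  N(\eta,\sigma,q)=Z(v,-Cv+\chi,e,q),\qquad v=(1,\eta).
\]
For fixed $\mu>0$, every pair of points near a nonzero multiple of such a pair
can be written uniquely as $\xi N(\eta,\sigma,q)$, with continuous coordinates.

Choose $\chi_0>0$ so that the conclusions of Lemma~\ref{lem:return} hold for
$\M(v,-Cv+\chi)$ whenever $\chi\in[-\chi_0,\chi_0]^2$. At $\mu=0$, the ratio
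$e^+/\xi$ from Proposition~\ref{prop:cycle} does not depend on $e$. Choose $R$
strictly larger than its maximum modulus over $\eta\in\mathcal I$, these $\chi$,
and $|b|\le1$. Let
\[
  \Sigma=[-\chi_0,\chi_0]^2\times[-R,R],\qquad
  \mathcal B=\mathcal I\times\Sigma\times[-1,1].
\]
For $(\eta,\sigma,b)\in\mathcal B$, let $q=q(\eta,\sigma,b)$ be given by
Proposition~\ref{prop:cycle}. Run $12+7J$ iterations from $N(\eta,\sigma,q)$, and
write the result as $\xi N(\eta^+,\sigma^+,q^+)$. By construction $\xi q^+=b$.

We also need to recognize the prescribed initialization. Apply the initial
proximal gradient step at the first point $(v,\mu e)$ of $N(\eta,\sigma,q)$.
Write its displacement as $\mu(-Cv+\hat\chi,\mu\hat p)$, and put
\[
  \hat\sigma=\bigl(\hat\chi,\ e+\mu(\hat p-p)\bigr),
\]
where $p$ belongs to the pair $N(\eta,\sigma,q)$. The initial step produces this
pair if and only if $\hat\sigma=\sigma$. For $A=A_\mu$ and $h=0$ the displacement
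is $-\mu(Cv,e)$, so $\hat\sigma=(0,-\mu p)$.

By Proposition~\ref{prop:cycle}, we can now fix a constant $K$ and a small
$\mu\in(0,1)$ such that the following hold throughout $\mathcal B$.
\begin{enumerate}
\item[(a)] $2<|\xi|<K$, $|q|<1/(2K)$ and $|\xi q^+-b|<1/2$.
\item[(b)] $\sigma^+$ and $\hat\sigma$ lie in the interior of $\Sigma$.
\item[(c)] $\eta^+<\min\mathcal I$ on one of the two faces with
$\eta\in\partial\mathcal I$, and $\eta^+>\max\mathcal I$ on the other.
\end{enumerate}
These finite orbits form a compact family. None contains a zero iterate, since
its final iterate is nonzero, and hence none contains a zero step, by
\eqref{eq:slopes}. So for some $\delta>0$:
\begin{enumerate}
\item[(d)] All iterates and steps in the cycle have norm greater than $\delta$.
\end{enumerate}

\emph{Step 2: perturbation.} Keep $\mu$, $N$ and the function $q$ fixed. For
general $A$ and Lipschitz $h$, start from $\Lambda N(\eta,\sigma,q)$ and divide
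all iterates by $\Lambda\ne0$. By Lemma~\ref{lem:form}, the rescaled update is
continuous and differs from $T_A$ by at most
$\kappa L_h/(|\Lambda|\sqrt\lambda)$. The rescaled initial step differs from
$z\mapsto(I-A)z$ by at most $\sqrt L\,L_h/|\Lambda|$. Conditions (a)--(d) are
strict and concern finitely many steps on a compact set. They therefore persist
for all $A$ in a neighborhood of $A_\mu$ that is independent of $h$, provided
$|\Lambda|\ge\Lambda_0$ for some $\Lambda_0=\Lambda_0(L_h)>0$. Let $\mathcal A$
consist of the matrices in this neighborhood with $0\prec A\prec I$. It contains
$(1-\varepsilon)A_\mu$ for small $\varepsilon>0$.

\emph{Step 3: concatenation.} Fix $m\ge1$ and consider variables
$(\eta_i,\sigma_i,b_i)\in\mathcal B$ for $0\le i\le m$, with $\eta_m$ and $b_m$
held fixed. Put $q_i=q(\eta_i,\sigma_i,b_i)$. Run the $i$th cycle from
$\Lambda_iN(\eta_i,\sigma_i,q_i)$, write its result as
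$\Lambda_i\xi_iN(\eta_i^+,\sigma_i^+,q_i^+)$, and set
$\Lambda_{i+1}=\xi_i\Lambda_i$. Then $|\Lambda_i|\ge2^i\Lambda_0$, and all these
quantities are continuous in the variables. The cycles form a single correctly
initialized orbit if $\sigma_0-\hat\sigma_0=0$ and, for $0\le i<m$,
\[
  \sigma_{i+1}-\sigma_i^+=0,\qquad \eta_i^+-\eta_{i+1}=0,\qquad
  \xi_iq_i^+-\xi_iq_{i+1}=0 .
\]
Pair these four groups of equations with the variables $\sigma_0$,
$\sigma_{i+1}$, $\eta_i$ and $b_i$, respectively. The sign conditions of
Proposition~\ref{prop:pm} hold for the first two groups by (b), and for the
third by (c). They hold for the fourth because, by (a), its left-hand side
differs from $b_i$ by less than $1$. Hence a solution exists for every $m$.

By compactness, a diagonal subsequence of these solutions converges in each
coordinate. Each equation involves only finitely many coordinates, so the limit
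solves all of them and defines an infinite orbit. By (d), every iterate in its
$i$th cycle has norm at least $2^i\Lambda_0\delta$. All cycles have the same
length, and
\[
  F(x_k)\ge\tfrac12\|z_k\|^2+h(x^\circ)-L_h\|z_k\|/\sqrt\lambda .
\]
This proves the theorem.
\end{proof}

\begin{remark}
The theorem applies to DBS-I-AdaTau of~\cite{liyuan}, with stepsize $1$ and exact
subproblem solves, whenever its lower damping threshold and its skipping
threshold lie below $\lambda$. Neither safeguard then acts. Its small-step test
is not triggered either, by (d), if $\Lambda_0$ is large. We have not estimated
the condition numbers in $\mathcal A$, so we make no claim about the particular
thresholds used in the experiments of~\cite{liyuan}.
\end{remark}

\section{Convergence with Unit Steps}\label{sec:conv}

\subsection{Dimension two}

The construction above used a third coordinate to interrupt the recovery from an
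overshoot. In the plane the recovery always takes place.

\begin{theorem}[Convergence in the plane]\label{th:plane}
Let $n=2$ and $h=0$. For any $x_0\ne x_1$, iteration
\eqref{eq:iteration}--\eqref{eq:bb} either reaches $x^\circ$ or satisfies
\[
  \limsup_{k\to\infty}\|x_k-x^\circ\|^{1/k}\le(1-1/\kappa)^{1/3}.
\]
\end{theorem}
\begin{proof}
If $\kappa=1$, then $z_2=0$. Otherwise we may take $A=C$ with $\nu=1/\kappa$,
since $T_A$ is unchanged when $A$ is scaled. Suppose that no $z_k$ vanishes. By
\eqref{eq:length}, $z_k$ and $z_{k+1}$ are then neither orthogonal nor parallel
for $k\ge1$. Choose their angles so that
$\alpha_k=\psi_{k+1}-\psi_k\in(-\pi/2,\pi/2)$, and put $a_k=a(\psi_k)$. For
$k\ge2$, Lemma~\ref{lem:planar} gives
\[
  \|z_k\|=|1-a_k|\cos\alpha_{k-1}\,\|z_{k-1}\|,\qquad
  \tan\alpha_{k-1}\tan\alpha_k=a_k\ge\nu .
\]
All $\alpha_k$ have the same sign, which we may take to be positive.

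Call $k\ge2$ \emph{short} if $a_k<1$ and \emph{long} if $a_k>1$. An index is
long exactly when $\psi_k\in(\pi/4,3\pi/4)$ modulo $\pi$. Since
$\alpha_k<\pi/2$, consecutive long angles lie in the same copy of this interval.
For long $k$ we have $\alpha_{k-1}+\alpha_k>\pi/2$. Hence three consecutive
indices cannot all be long.

Let $k$ be short and let $l\le k+3$ be the next short index. Then
\[
  \|z_l\|=(1-a_l)\,\Gamma\,\|z_k\|,\qquad
  \Gamma=\prod_{i=k}^{l-1}\cos\alpha_i\prod_{i=k+1}^{l-1}(a_i-1).
\]
We claim that $\Gamma\le1$. This is clear for $l=k+1$. For $l=k+2$ we have
$\Gamma=|\cos(\alpha_k+\alpha_{k+1})|$. For $l=k+3$, put $t=\tan\alpha_{k+1}$.
The bounds $\cos\alpha_k\le t/a_{k+1}$, $\cos\alpha_{k+2}\le t/a_{k+2}$ and
$t\cos\alpha_{k+1}\le1$ give
\[
  \Gamma\le t\,(1-1/a_{k+1})(1-1/a_{k+2}).
\]
The numbers $c_1=\cot\psi_{k+1}$ and $c_2=-\cot\psi_{k+2}$ lie in $(-1,1)$. They
satisfy $t=(c_1+c_2)/(1-c_1c_2)$ and
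$1/a_{k+i}=(c_i^2+\nu)/(1+\nu c_i^2)\ge c_i^2$. Let $c=(c_1+c_2)/2\in(0,1)$. The
square root of $(1-c_1^2)(1-c_2^2)$ is at most $1-c_1c_2$ and also at most
$1-c^2$. Thus $\Gamma\le2c(1-c^2)<1$.

It follows that $\|z_l\|\le(1-\nu)\|z_k\|$. Each intermediate step multiplies the
norm by at most $\kappa$, which completes the proof.
\end{proof}

\begin{corollary}[Dimension threshold]
For $h=0$, the unit-step method \eqref{eq:iteration}--\eqref{eq:bb} converges
from every starting point on every strongly convex quadratic on $\R^n$ if and
only if $n\le2$.
\end{corollary}
\begin{proof}
For $n=1$ we have $z_2=0$, and for $n=2$ Theorem~\ref{th:plane} applies. For
$n\ge3$, use Theorem~\ref{th:main} with the Hessian $\diag(A,I)$, and start the
additional coordinates at their optimal values.
\end{proof}

\subsection{A monotone scaling}

Along the divergent orbit, $\gamma_k$ moves back and forth between the orders $1$
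and $1/\mu$. We now exclude such oscillations by keeping \eqref{eq:bfgs} and
replacing \eqref{eq:bb} with
\begin{equation}\label{eq:min}
  \gamma_k=\vartheta\min_{1\le j\le k}\frac{s_j^\top y_j}{y_j^\top y_j},
  \qquad 0<\vartheta\le1 .
\end{equation}
Nonincreasing stepsizes are familiar from backtracking~\cite{beck}. Here no step
is rejected, no objective value is computed, and $H_ky_k=s_k$ still holds. The
model need not majorize $f$, and the following lemma is used instead.

\begin{lemma}[Curvature along the next step]\label{lem:curv}
Let $u,d$ be unit vectors, $\gamma>0$, $P=uu^\top+\gamma Q_uAQ_u$ and
$p=|\ip ud|$. If $\gamma r_A(u)\le\omega$ and $\gamma r_A(d)\le\omega$, then
\[
  \ip d{P^{-1}d}\ge\max\Bigl\{p^2+\frac{(1-p)^2}{\omega},\
  \frac1{1+\omega-\gamma\lambda p}\Bigr\}.
\]
\end{lemma}
\begin{proof}
Since $\gamma\lambda\le\omega$, the case $p=1$ is clear. Otherwise let $g=Q_ud$,
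so that $\|g\|^2=1-p^2$. The triangle inequality for the seminorm defined by
$\gamma(A-\lambda I)$ gives
\[
  \gamma\ip g{Ag}\le(\omega-\gamma\lambda)(1+p)^2+\gamma\lambda(1-p^2)
  \le(1+p)^2(\omega-\gamma\lambda p).
\]
By the Cauchy--Schwarz inequality on $u^\perp$,
\[
  \ip d{P^{-1}d}\ge p^2+\frac{\|g\|^4}{\gamma\ip g{Ag}}
  \ge p^2+\frac{(1-p)^2}{\omega-\gamma\lambda p}.
\]
Both bounds follow, because $p^2+(1-p)^2/t\ge1/(1+t)$ for $t>0$.
\end{proof}

\begin{theorem}[Linear convergence with monotone scaling]\label{th:repair}
Let $A\succ0$, let $h$ be proper, closed and convex, and use
\eqref{eq:iteration}, \eqref{eq:bfgs} and \eqref{eq:min}. Put $E_k=F(x_k)-F^*$.
For every $\vartheta\in(0,1]$,
\[
  E_{k+1}\le\Bigl(1-\frac{\vartheta^2}{16\kappa^2}\Bigr)E_k
\]
for all but finitely many $k$. For $\vartheta=1/2$ and $m=\log_{3/2}\kappa$,
\[
  E_k\le\kappa^{2m}\Bigl(1-\frac1{16\kappa}\Bigr)^{k-1-m}E_1,\qquad k\ge1 .
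\]
\end{theorem}
\begin{proof}
We have $\vartheta/L\le\gamma_k\le\vartheta/\lambda$, so \eqref{eq:P} gives
$(\vartheta/\kappa)I\preceq P_k\preceq\kappa I$. Define the concave function
\[
  \varphi(d)=-\ip{z_k}d+h(x_k)-h(x_k+A^{-1/2}d),\qquad \varphi(0)=0 .
\]
Then $E_k=\max_d\{\varphi(d)-\frac12\|d\|^2\}$, and $d_k$ attains
$D=\max_d\{\varphi(d)-\frac12\ip d{P_k^{-1}d}\}$. For $t\in[0,1]$ we have
$\varphi(td)\ge t\varphi(d)$. Taking $t=\vartheta/\kappa$ and $t=1/\kappa$ gives
$\vartheta E_k/\kappa\le D\le\kappa E_k$. Optimality of $d_k$ gives
$\ip{d_k}{P_k^{-1}d_k}\le\varphi(d_k)$, and hence $D\le\varphi(d_k)\le2D$.
Finally,
\[
  E_{k+1}=E_k-\varphi(d_k)+\tfrac12\|d_k\|^2 .
\]
Since $\|d_k\|^2\le\kappa\varphi(d_k)$, we always have
$E_{k+1}\le\kappa^2E_k$. Moreover, for $0<\varepsilon\le1$,
\begin{equation}\label{eq:contract}
  \|d_k\|^2\le(2-\varepsilon)\ip{d_k}{P_k^{-1}d_k}
  \quad\Longrightarrow\quad
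  E_{k+1}\le\Bigl(1-\frac{\varepsilon\vartheta}{2\kappa}\Bigr)E_k .
\end{equation}

Fix $\omega>\vartheta$, and call $k$ exceptional if $\gamma_kr_A(d_k)>\omega$.
For such $k$, rule \eqref{eq:min} gives
$\gamma_{k+1}<(\vartheta/\omega)\gamma_k$. There are therefore at most
$\log\kappa/\log(\omega/\vartheta)$ exceptional indices. Since
$\gamma_kr_A(d_{k-1})\le\vartheta$, Lemma~\ref{lem:curv} applies to the
directions of $d_{k-1}$ and $d_k$ at every other index.

For the first assertion take $\varepsilon=\vartheta/(8\kappa)$ and
$\omega=1+\varepsilon\le9/8$. If $p\ge1/4$, then
$\gamma_k\lambda p\ge2\varepsilon$, so the second bound in the lemma is at least
$1/(2-\varepsilon)$. If $p\le1/4$, the first bound is at least
$9/16\ge1/(2-\varepsilon)$. In both cases \eqref{eq:contract} applies.

For $\vartheta=1/2$ take $\omega=3/4$. There are at most $m$ exceptional indices.
At all others the lemma gives \eqref{eq:contract} with $\varepsilon=1/4$.
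\end{proof}

In particular, for $\vartheta=1/2$ the inequality $E_k\le\epsilon E_1$ holds
after $\mathcal O(\kappa\log(1/\epsilon)+\kappa\log^2\kappa)$ iterations, for
$0<\epsilon\le1/2$. Rule \eqref{eq:min} stores one extra scalar and needs neither
$\lambda$ nor $L$. The metric is still a rank-two modification of a multiple of
the identity, so the proximal calculus of~\cite{bfo} applies to it.

\section{Conclusions}\label{sec:end}

The convergence theory of the Barzilai--Borwein method on quadratics does not
carry over to self-scaled zero-memory BFGS. With unit steps, convergence holds in
the plane and fails from dimension three on, and the failure persists under small
changes of the Hessian and under any Lipschitz regularizer. Some safeguard is
thus necessary. For quadratic losses it is enough to prevent the scaling from
increasing.

Three questions remain. First, our divergent starting points are finely tuned,
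and we do not know whether the method converges from almost every starting point.
Second, the proof does not give the smallest condition number at which divergence
occurs. Third, Lemma~\ref{lem:landing} relies on the loss of the previous
direction after a single step, so the construction does not cover L-BFGS with two
or more stored pairs.

\end{document}
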